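\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Asymptotic normality at the oracle rate for possibly non-regular parameters, and the price of an irregular bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on a real parameter that may fail to be pathwise differentiable, given pathwise differentiable approximations indexed by a smoothing level. Bibaut and van der Laan (2017) obtain an asymptotically normal estimator when bias and variance follow power laws. If the variance diverges, its rate is slower than that of the oracle smoothing level by a power of the sample size.

We remove both the loss and the power laws. Our estimator is data-driven, centered and asymptotically normal at the oracle rate, with no logarithmic factor. The order of the bias is unknown, and may drift with the scale without converging. Under power laws, the variance can be made any prescribed positive multiple of the oracle mean squared error.

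For less regular biases we show how much undersmoothing suffices. In density estimation we prove matching lower bounds. They identify all rates at which asymptotic normality is possible, over a scale of classes running from exact power laws to biases of the form $\delta^{\beta+o(1)}$.
\end{abstract}

\section{Introduction}

\subsection{Statistical formulation and estimation problem}

Let $O_1,\dots,O_n$ be i.i.d.\ with law $P_0$. We want an estimator of $\psi_0=\Psi(P_0)\in\mathbb R$, and a standard error, for which the usual Wald interval is asymptotically exact. We adopt the framework of \citet{BL}, henceforth BvdL, and their three examples.

\paragraph{Example 1: density at a point.} The observation is real with density $f$, and $\psi_0=f(0)$.

\paragraph{Example 2: mean counterfactual outcome.} Here $O=(W,A,Y)$ with $A$ and $Y$ binary. With $\bar Q_0(a,w)=E[Y\mid A=a,W=w]$, the target is $E\bar Q_0(1,W)$. The known propensity score $g=P_0(A=1\mid W)>0$ can be arbitrarily small.

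\paragraph{Example 3: dose-response curve.} The treatment now has a conditional density $g_0(a|W)$ on $[0,1]$, and the target is $E\bar Q_0(a_0,W)$.

\subsection{Smoothed target parameters}

We are given pathwise differentiable parameters $\Psi_\delta$, $0<\delta\le\delta_0$, whose bias $b(\delta)=\Psi_\delta(P_0)-\psi_0$ tends to zero with $\delta$. They come from kernel smoothing in examples 1 and 3, and from truncating $g$ in example 2. The canonical gradient $D^*_\delta$ defines a remainder through
\[
\Psi_\delta(P)-\Psi_\delta(P_0)=-P_0D^*_\delta(P)+R_\delta(P,P_0).
\]
Let $\sigma^2(\delta)$ be the limiting variance of the estimated gradient. An oracle would choose $\delta$ to minimize $b^2(\delta)+\sigma^2(\delta)/n$. Its root mean squared error, made precise in \eqref{oracle}, is denoted $r_n$.

BvdL assume power laws, which give $b(\delta)\sim C_b\delta^\beta$ and $\sigma(\delta)\sim C_\sigma\delta^{-\gamma}$. They estimate the optimal level and shrink it by $n^{-\epsilon}$, for a fixed $\epsilon>0$. Their Theorem 1 gives a centered normal limit with standard error of order $n^{\gamma\epsilon}r_n$.

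\subsection{Proposed method}

Power laws enter that construction because it extrapolates over a polynomial range of levels. We instead locate the oracle level directly. Along a dyadic grid, we compute the $t$-statistic comparing each level with the next, and minimize \emph{the index plus the $t$-statistic}. As one moves from the oracle index towards coarser levels, the $t$-statistic grows geometrically. At finer levels, the index alone is too large. The minimum value is therefore within $O_P(1)$ of the oracle index. No diverging threshold is used, so no logarithm is lost.

We then estimate the ratio of consecutive biases at a slightly coarser level, use it to cancel the bias, and evaluate the result on fresh data.

\subsection{State of the art}

\paragraph{Confidence sets under unknown smoothness.} Intervals cannot adapt uniformly over H\"older classes \citep{Low}. Under self-similarity, \citet{PT} obtain pointwise intervals that are optimal up to logarithms. Adaptive bands are studied by \citet{GN}, \citet{Bull} and \citet{Arm}. Intervals of optimal order can also be obtained by widening them with a bound on the bias, either known \citep{AK} or estimated from Fourier decay \citep{Sch}. The bias then remains in the limit law.

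\paragraph{Bias correction.} \citet{CCF} obtain centered normal limits at the optimal bandwidth when the order of the bias is known. The closest work with unknown order is that of \citet{KSZ}. They estimate the degree of smoothness and the bias of kernel estimators, and show that a linear combination can improve on the optimal bandwidth. Our correction is Aitken's extrapolation with an externally estimated ratio. This idea is familiar in tail index estimation \citep{GM}.

\paragraph{Selection of the level.} Comparing estimators across levels goes back to \citet{Lep}. The tail index selectors of \citet{DK} and \citet{BT} use thresholds of order at least $\sqrt{\log\log n}$, and the former recover the optimal level by extrapolating a second-order model. Our rule is also related to the quasi-optimality criterion, which minimizes consecutive differences \citep{BR}.

\paragraph{Propensity score truncation.} \citet{MW} show that optimal trimming can produce non-normal limits. They combine subsampling with a local polynomial estimate of the bias.

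\paragraph{Lower bounds.} Our perturbations are in the tradition of \citet{Low}, and of \citet{Pf}, who studies obstacles to locally uniform limit laws at optimal rates. Passing from pointwise to locally uniform convergence by Baire's theorem is a known device; see \citet{PZ}.

\subsection{Contributions and article organization}

Section 2 defines the estimator. Section 3 contains three theorems. Theorem \ref{main} gives asymptotic normality at rate $r_n$, for a general approximating family, under a condition on the bias weaker than regular variation. Theorem \ref{rough} treats arbitrary biases. Theorem \ref{sharp} shows that the rates in both cannot be improved. We know of no earlier result giving a centered normal limit at the oracle rate in this generality, or giving this characterization. Section 4 verifies the assumptions in the examples, and section 5 discusses limitations. The remaining proofs are in the appendix.

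\section{Estimator}

\subsection{Sample splitting and notations}

Divide the data into $S_1,S_2,S_3$, of sizes $n_1,n_2,n_3\ge pn$ for a fixed $p>0$. Let $\widehat P$ be an initial estimator computed on $S_1$, and let $P_{2,n},P_{3,n}$ be the empirical measures of $S_2,S_3$. For $j\ge0$ put $\delta_j=2^{-j}\delta_0$, $b_j=b(\delta_j)$, $\sigma_j=\sigma(\delta_j)$, $R_j=R_{\delta_j}(\widehat P,P_0)$ and
\[
\phi_j=\Psi_{\delta_j}(\widehat P)+D^*_{\delta_j}(\widehat P),
\qquad\text{so that}\qquad P_0\phi_j=\psi_0+b_j+R_j.
\]
Let $\sigma_{j,n}^2$ and $\hat\sigma_j^2$ be the variances of $\phi_j$ under $P_0$ and $P_{2,n}$. We write $X_n\asymp_PY_n$ if $X_n/Y_n$ and its inverse are $O_P(1)$. The letters $c,C$ denote positive constants that may change from line to line.

With $B_j=\sup_{k\ge j}|b_k|$, the oracle error and oracle index are
\begin{equation}\label{oracle}
r_n=\inf_{j\ge0}\big(B_j^2+\sigma_j^2/n\big)^{1/2},\qquad
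j_n=\min\{j:B_j\le\sigma_j/\sqrt n\}.
\end{equation}
Note that $r_n\to0$. We assume the following throughout.

\medskip\noindent\textbf{B1.} All $\sigma_j$ are positive, $\sup_j\sigma_{j+1}/\sigma_j<\infty$, and $\sigma_j\sim\max_{i\le j}\sigma_i$.

\medskip
Thus $\sigma_i\le C_0\sigma_j$ whenever $i\le j+1$, for some $C_0$. Put $e_n=\sigma_{j_n}/\sqrt n$. Then
\begin{equation}\label{balance}
B_{j_n}\le e_n,\qquad B_j\ge e_n/C_0\ \text{ for }j<j_n,\qquad r_n\asymp e_n.
\end{equation}
The second relation follows from $B_{j_n-1}>\sigma_{j_n-1}/\sqrt n$. The third follows by considering $j<j_n$ and $j\ge j_n$ separately.

\subsection{Estimator definition}

For a starting index $i_0$ and a window $w\ge1$, define
\[
T_i=\max_{1\le k\le w}\frac{\sqrt n\,|P_{2,n}(\phi_i-\phi_{i+k})|}{k\,\hat\sigma_{i+k}},
\qquad
\widehat J=\min_{i\ge i_0}\big(i+\lceil T_i\rceil\big),
\]
with $T_i=\infty$ if a denominator vanishes. The search stops when $i$ passes the current minimum. Given a ratio $\hat q$ and an integer shift $u$, let
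\[
\tilde\phi_j=\frac{\phi_{j+1}-\hat q\,\phi_j}{1-\hat q},\qquad
\hat\psi_n=P_{3,n}\tilde\phi_{\widehat J+u},\qquad
\hat s_n^2=\frac{P_{3,n}(\tilde\phi_{\widehat J+u}-\hat\psi_n)^2}{n_3}.
\]
Write $m_n=\lceil\log\log n\rceil$, $d_i=b_i-b_{i+1}$ and $\hat d_i=P_{2,n}(\phi_i-\phi_{i+1})$. We use two versions.
\begin{itemize}
\item The \emph{corrected estimator} has $i_0=m_n$, $w=1$, a fixed $u\in\mathbb Z$, and $\hat q=\hat d_{I+1}/\hat d_I$ with $I=\widehat J-m_n$.
\item The \emph{undersmoothed estimator} has $i_0=0$, $\hat q=0$ and $w=u=u_n$, for a deterministic sequence $u_n\to\infty$.
\end{itemize}
A zero value of $\hat s_n$ is replaced by $1/n$. Other undefined cases will have vanishing probability, and may be settled arbitrarily.

\section{Asymptotic analysis}

\subsection{Asymptotic analysis of the selector}

The first assumption concerns the initial estimator, up to a level $k_n$.

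\medskip\noindent\textbf{B2$(k_n)$.} For every fixed $M$,
\[
\max_{j\le k_n+M}\Big\{\Big|\frac{\sigma_{j,n}}{\sigma_j}-1\Big|+\frac{|R_j|}{B_j+\sigma_j/\sqrt n}\Big\}\xrightarrow{P}0.
\]
This is a version of A6 and A7 of BvdL that is uniform over coarser levels. For the second term, $\max_j|R_j|=o_P(r_n)$ suffices.

Next comes Lindeberg's condition. BvdL apply Lindeberg's theorem without listing it, and section 4.2 shows that it is not automatic. For $\xi$ with mean zero and variance one, let $\Lambda(\xi)=P_0[\xi^2\min(1,|\xi|/\sqrt n)]\le1$. Put $\xi_j=(\phi_j-P_0\phi_j)/\sigma_{j,n}$, $\Lambda_j=\Lambda(\xi_j)$ and $\lambda(k)=\limsup_nE\Lambda_{j_n+k}$.

\medskip\noindent\textbf{B3.} $\lambda(k)=0$ for all $k\in\mathbb Z$.

\medskip\noindent\textbf{B3$^-$.} $\lambda(k)\to0$ as $k\to-\infty$.

\medskip
The last two assumptions concern the bias and the growth of the variance.

\medskip\noindent\textbf{B4.} For large $j$, $b_j\ne0$. The ratios $q_j=b_{j+1}/b_j$ satisfy
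\[
0<\liminf|q_j|\le\limsup|q_j|<1,\qquad
\max_{0\le k\le2\log j}|q_{j-k}-q_j|\to0.
\]
\noindent\textbf{B5.} $\liminf\sigma_{j+1}/\sigma_j>1$.

\medskip
Power laws with $\beta>0$ and $\gamma\ge0$ imply B1 and B4, and B5 is then the case $\gamma>0$. More generally, B4 holds if $b$ is regularly varying with any positive index. It does not require $q_j$ to converge.

Under B4, $B_j=|b_j|$ and $\log(\sigma_j/|b_j|)\asymp j$ for large $j$. Together with \eqref{balance} this gives, for each fixed $k$,
\begin{equation}\label{local}
j_n\asymp\log n,\qquad |b_{j_n+k}|\asymp\sigma_{j_n+k}/\sqrt n\asymp e_n,\qquad q_{j_n+k}-q_{j_n}\to0.
\end{equation}
Under B5 there is $a>1$ such that
\begin{equation}\label{growth}
\sigma_i\le Ca^{i-j}\sigma_j\qquad(i\le j).
\end{equation}

\begin{lemma}\label{selector}
Assume B1, B2$(j_n)$, B3$^-$ and B4. For the corrected estimator, $\widehat J=j_n+O_P(1)$ and $\hat q=q_{j_n}+o_P(1)$. Moreover, $\hat d_i/d_i\xrightarrow{P}1$ for any random index $i$ with $P(i\ge m_n)\to1$ and $j_n-i\xrightarrow{P}\infty$.
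\end{lemma}

\subsection{Asymptotic normality at the oracle rate}

Let $Z_n=(\hat\psi_n-\psi_0)/\hat s_n$ and $\mathcal K_n=\sup_x|P(Z_n\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{main}
Assume B1, B2$(j_n)$ and B4, and use the corrected estimator.
\begin{enumerate}
\item[(a)] Under B3, for every fixed $u$,
\[
\frac{\hat\psi_n-\psi_0}{\hat s_n}\xrightarrow{d}\mathcal N(0,1)
\qquad\text{and}\qquad\hat s_n\asymp_Pr_n.
\]
\item[(b)] Under B3$^-$, $\hat s_n+|\hat\psi_n-\psi_0|=O_P(r_n)$ for every fixed $u$, and $\limsup_n\mathcal K_n\to0$ as $u\to-\infty$.
\item[(c)] Under B3$^-$ and B5, for every $\tau>0$, $\limsup_nP(\hat s_n>\tau r_n)\to0$ as $u\to-\infty$.
\end{enumerate}
\end{theorem}

\paragraph{Confidence intervals.} By (a), the interval $\hat\psi_n\pm\Phi^{-1}(1-\alpha/2)\hat s_n$ has limiting coverage exactly $1-\alpha$ and length of order $r_n$.

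\begin{proof}[Proof of theorem \ref{main}]
Put $j=\widehat J+u$. By lemma \ref{selector}, $j=j_n+O_P(1)$, so \eqref{local} and B2 apply at $j$ and $j+1$. Also, for some $\theta<1$, $|\hat q|\le\theta$ with probability tending to one. Hence
\begin{equation}\label{bias}
P_0\tilde\phi_j-\psi_0=\frac{(q_j-\hat q)b_j+R_{j+1}-\hat qR_j}{1-\hat q}=o_P(e_n).
\end{equation}
Let $\tilde\sigma_j$ be the standard deviation of $\tilde\phi_j$ under $P_0$. By the triangle inequality, it lies between the two numbers $(\sigma_{j+1,n}\pm|\hat q|\sigma_{j,n})/(1-\hat q)$. B1 gives $\liminf_i\sigma_{i+1}/\sigma_i\ge1$. So, with probability tending to one,
\begin{equation}\label{sd}
c\sigma_j\le\tilde\sigma_j\le C\sigma_j,
\end{equation}
where $c,C$ do not depend on $u$.

Condition on $S_1\cup S_2$. Then $\hat\psi_n$ is an i.i.d.\ average with variance $\tilde\sigma_j^2/n_3$, and this number bounds the mean of $\hat s_n^2$. Markov's inequality gives the $O_P(r_n)$ bound in (b). It also gives (c), since $\sigma_j\le Ca^u\sigma_{\widehat J}$ for $u\le0$ by \eqref{growth}, and $\sigma_{\widehat J}/\sqrt n=O_P(r_n)$.

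By \eqref{sd}, the standardized $\tilde\phi_j$ is a combination of $\xi_j$ and $\xi_{j+1}$ with bounded coefficients. Apply parts (b) and (c) of lemma \ref{clt} in the appendix, with $\mu=\sqrt{n_3}(P_0\tilde\phi_j-\psi_0)/\tilde\sigma_j=o_P(1)$. Taking expectations and using Jensen's inequality,
\[
\mathcal K_n\le C\{E(\Lambda_j+\Lambda_{j+1})\}^{1/3}+o(1).
\]
For every $M$,
\[
\limsup_nE(\Lambda_j+\Lambda_{j+1})\le2\limsup_nP(|\widehat J-j_n|>M)+2\sum_{|k|\le M+1}\lambda(u+k).
\]
Under B3$^-$, let $u\to-\infty$ and then $M\to\infty$ to complete (b). Under B3 the sum is zero, so $\mathcal K_n\to0$ for every $u$. In that case lemma \ref{clt}(a) also gives $\sqrt{n_3}\,\hat s_n/\tilde\sigma_j\xrightarrow{P}1$, whence $\hat s_n\asymp_Pr_n$.
\end{proof}

Apart from lemma \ref{selector}, this proof uses B2 only at levels $j_n+O(1)$. It therefore applies to any pair $(\widehat J,\hat q)$ computed from $S_1\cup S_2$ that satisfies the first sentence of that lemma's conclusion. Under power laws, the limit can be calibrated exactly.

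\begin{corollary}\label{exact}
Suppose $b(\delta)\sim C_b\delta^\beta$ and $\sigma(\delta)\sim C_\sigma\delta^{-\gamma}$, where $C_b\neq0$ and $C_\sigma,\beta,\gamma>0$ are unknown. Assume B1, B2$(j_n)$ and B3. Let
\[
r_n^{*2}=\min_{\delta>0}\big(C_b^2\delta^{2\beta}+C_\sigma^2\delta^{-2\gamma}/n\big).
\]
For every $\tau>0$ there are data-driven $\hat\psi_n,\hat s_n$ with $(\hat\psi_n-\psi_0)/r_n^*\xrightarrow{d}\mathcal N(0,\tau^2)$ and $\hat s_n/r_n^*\xrightarrow{P}\tau$.
\end{corollary}

\subsection{Asymptotic normality with an irregular bias}

We now drop B4. The bias may oscillate, change sign or vanish. Define its \emph{halving time}
\[
N_n=\min\{N\ge1:B_{i+N}\le B_i/2\text{ for all }i\le j_n\}.
\]

\begin{theorem}\label{rough}
Assume B1, B5 and B2$(j_n+u_n)$, and that $\sum_{j=j_n}^{j_n+u_n+M}\Lambda_j\xrightarrow{P}0$ for every fixed $M$. If $u_n-2N_n\to\infty$, the undersmoothed estimator satisfies
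\[
Z_n\xrightarrow{d}\mathcal N(0,1),\qquad
\hat s_n=O_P\big(r_n\,\sigma_{j_n+u_n}/\sigma_{j_n}\big).
\]
\end{theorem}

For instance, if $B_j\asymp\delta_j^\beta$ with $\beta>0$ and the constants unknown, then $N_n$ is bounded. The loss relative to the oracle can then diverge as slowly as we wish.

\subsection{Optimality of the rates}

Consider example 1 with $\delta_0\le1/2$ and a bounded kernel $K\ge0$ supported on $[-1,1]$, with $\int K=1$. Fix $\beta>0$ and $0<\omega\le\beta/2$. Let $G$ be continuous and nondecreasing on $[1,\infty)$, with $G(1)=1$ and $G(t)/t$ nonincreasing. For measurable $z:[-1,1]\to[-\omega,\omega]$, put $t(x)=\log(e/|x|)$, $F_z(0)=0$ and
\[
F_z(x)=\tfrac14e^{-\beta}|x|^\beta\exp\{z(x)G(t(x))\},\qquad
f_z=\tfrac12-\tfrac12\int_{-1}^1F_z+F_z.
\]
Since $G(t)\le t$, we have $c|x|^{3\beta/2}\le F_z(x)\le1/4$. So $f_z$ is a density on $[-1,1]$, and $f_z\ge1/4$. We define three kinds of classes.
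\begin{itemize}
\item $\mathcal F_{\rm pow}$: $G\equiv1$, and $z$ is continuous with $z(0)=0$. Bias and variance follow power laws.
\item $\mathcal F_{\rm osc}$: $G\equiv1$, and $z$ is arbitrary. The bias is within a factor $e^{\omega}$ of a power law.
\item $\mathcal F_G$: $G(t)\to\infty$, and $z$ is continuous with $z(0)=0$. The bias is $\delta^\beta\exp\{o(G(\log(1/\delta)))\}$.
\end{itemize}
Call a positive sequence $\ell_n$ \emph{attainable} on a class if there are statistics $\hat\psi_n$ and $\hat s_n>0$, of any form and possibly randomized, such that at every member of the class
\[
Z_n\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\hat s_n=O_P(\ell_nr_n).
\]

\begin{theorem}\label{sharp}
The sequence $\ell_n$ is attainable
\begin{enumerate}
\item[(i)] on $\mathcal F_{\rm pow}$ if and only if $\liminf\ell_n>0$;
\item[(ii)] on $\mathcal F_{\rm osc}$ if and only if $\ell_n\to\infty$;
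\item[(iii)] on $\mathcal F_G$ if and only if $\liminf\,(\log\ell_n)/G(\log n)>0$.
\end{enumerate}
The estimators of section 2 attain these rates. In (i) and (iii), the condition is also necessary for the existence of closed intervals with asymptotic coverage at least $1-\alpha>1/2$ and length $O_P(\ell_nr_n)$ at every member of the class.
\end{theorem}

The lower bounds hold with $\beta$ known, and assume no uniformity. By (ii), the second condition in B4 cannot be dropped: for small $\omega$, all of $\mathcal F_{\rm osc}$ satisfies the first. With $G(t)=t$, part (iii) shows that a loss $n^\epsilon$, as in BvdL, is the exact price of knowing only that $b(\delta)=\delta^{\beta+o(1)}$. With $G(t)=1+\log t$, the price is $(\log n)^\epsilon$.

\section{Examples}

\subsection{Estimation of a density at a point}\label{density}

Take $K$ as above, $K_\delta=K(\cdot/\delta)/\delta$ and $\phi_j=K_{\delta_j}(O)$. Let $f$ be continuous and positive at $0$, and take $\delta_0$ small enough that all $\sigma_j>0$. Then $R_j=0$ and $\sigma_{j,n}^2=\sigma_j^2\sim f(0)\delta_j^{-1}\int K^2$. So B1, B2 and B5 hold. Moreover,
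\begin{equation}\label{kernel}
\Lambda_j\le\|\xi_j\|_\infty/\sqrt n\le C(n\delta_j)^{-1/2}\le C2^{(j-j_n)/2}r_n.
\end{equation}
Thus theorem \ref{main}(a) needs only B4. The Lindeberg condition of theorem \ref{rough} holds whenever $2^{u_n/2}r_n\to0$.

If $f(x)-f(0)=|x|^\beta L(|x|)$ near zero with $L$ slowly varying, Potter's bounds give $b(\delta)\sim\delta^\beta L(\delta)\int K(y)|y|^\beta dy$, and B4 holds.

For a drifting order, let $f(x)-f(0)=\exp\{-U(\log(1/|x|))\}$ near zero, with $U'(t)=2+\sin\log t$. As $U''(t)=O(1/t)$, dominated convergence gives
\[
b(e^{-t})\sim e^{-U(t)}\int K(y)|y|^{U'(t)}dy,\qquad q_j=2^{-U'(\log(1/\delta_j))}+o(1).
\]
So B4 holds, although $\log b(\delta)/\log\delta$ has no limit.

\subsection{Estimation of a mean counterfactual outcome}

Taking the initial regression estimate to be zero gives $\phi_j=AY/\max(g,\delta_j)$, and B2 is trivial. Suppose only that $H(t)=E[\bar Q_0(1,W)1\{g\le t\}]$ is regularly varying at zero with index $\kappa>0$. By Karamata's theorem,
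\[
b(\delta)=-\delta^{-1}\int_0^\delta H(t)\,dt\sim-H(\delta)/(1+\kappa),
\]
so B4 holds. B1 holds because $0\le\phi_j\le\phi_{j+1}\le2\phi_j$ and $P_0\phi_j$ converges. If $AY/g\in L_2(P_0)$, as is the case for $\kappa>1$, dominated convergence gives B3.

Otherwise $\kappa\le1$. Apply Karamata's theorem to $P_0\phi_j^m=\int t\max(t,\delta_j)^{-m}dH(t)$. It shows that $P_0\phi_j^3\asymp|b_j|/\delta_j^2$, and that $\delta_j\sigma_j^2/|b_j|$ tends to infinity if $\kappa=1$ and to a positive constant if $\kappa<1$. Now
\[
\Lambda_j\le\frac{P_0|\xi_j|^3}{\sqrt n}\le C\Big(\frac{|b_j|}{\delta_j\sigma_j^2}\Big)^2\frac{\sigma_j}{\sqrt n\,|b_j|}.
\]
Hence theorem \ref{main}(a) applies for all $\kappa\ge1$. For $\kappa<1$, B3$^-$ and B5 hold, so parts (b) and (c) apply.

B3 itself fails when $\kappa<1$. Indeed $n\delta_{j_n}|b_{j_n}|\asymp1$, so the event $\{AY=1,\ g\le\delta_{j_n}\}$ has probability of order $1/n$, and $\xi_{j_n}\asymp\sqrt n$ on it.

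\subsection{Estimation of a dose-response curve at a fixed dose}

We allow $g_0$ to be unknown. With estimates $\hat g$ and $\hat Q\in[0,1]$ from $S_1$,
\[
\phi_j=\frac{K_{\delta_j}(A-a_0)}{\hat g(A|W)}\{Y-\hat Q(A,W)\}+\int K_{\delta_j}(a-a_0)\hat Q(a,W)\,da.
\]
Suppose the following for doses in $[a_0-\delta_0,a_0+\delta_0]\subset[0,1]$. The functions $g_0$, $\hat g$ and $\bar Q_0(1-\bar Q_0)$ are bounded away from zero and infinity. The estimates converge uniformly in probability to deterministic limits. These limits, $g_0$ and $\bar Q_0$ are continuous in $a$ at $a_0$. Finally,
\[
\sup_a\|(\hat g-g_0)(a|W)\|_{L_2(P_0)}\,\|(\hat Q-\bar Q_0)(a,W)\|_{L_2(P_0)}=o_P(r_n).
\]
A change of variables shows that $\delta_j\sigma_j^2$ has a positive limit. The triangle inequality gives $\sup_j\delta_j^{1/2}|\sigma_{j,n}-\sigma_j|=o_P(1)$. Since
\[
R_j=E_W\int K_{\delta_j}(a-a_0)(g_0/\hat g-1)(\bar Q_0-\hat Q)\,da,
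\]
Cauchy--Schwarz gives $\sup_j|R_j|=o_P(r_n)$. So B1, B2 and B5 hold, and \eqref{kernel} holds with probability tending to one. The conclusions of section \ref{density} carry over, with the dose-response curve determining the bias.

\section{Discussion}

Undersmoothing can be avoided when the local order of the bias changes slowly. It cannot be avoided on a class that allows arbitrary oscillations of a fixed relative size, however small.

As in BvdL, all limits are taken at a fixed $P_0$, and we make no claim of uniform coverage. In particular, taking $\tau<1$ in corollary \ref{exact} is an instance of nonparametric superefficiency \citep{BLZ}. Our rates concern convergence in law rather than moments. When the variance stays bounded, sample splitting costs a constant factor in efficiency. The lag $m_n$ was chosen to keep B4 weak, and we have not studied its choice in finite samples.

\section{Appendix}

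\subsection{Normal approximation}

\begin{lemma}\label{clt}
Let $\xi$ have mean zero and variance one, and put $\Lambda=\Lambda(\xi)$. Let $\bar\xi$ and $V$ be the empirical mean and variance of $m\in[pn,n]$ independent copies. With $C$ depending only on $p$:
\begin{enumerate}
\item[(a)] $P(|V-1|>\epsilon)\le C\Lambda/\epsilon^2$ for $0<\epsilon\le1$.
\item[(b)] $\sup_x|P\{(\sqrt m\,\bar\xi+\mu)/\sqrt V\le x\}-\Phi(x)|\le C\Lambda^{1/3}+|\mu|$ for $\mu\in\mathbb R$.
\item[(c)] If $\xi=\sum_kc_k\zeta_k$ with each $\zeta_k$ standardized, then $\Lambda\le(\sum_k|c_k|)^3\sum_k\Lambda(\zeta_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The empirical mean of $\xi^21\{|\xi|\le\sqrt n\}$ has variance at most $\Lambda/p$. That of $\xi^21\{|\xi|>\sqrt n\}$ has mean absolute deviation at most $2\Lambda$. Also $\Lambda\ge3/(8\sqrt n)$, because $E\xi^21\{|\xi|>1/2\}\ge3/4$. Hence $E\bar\xi^2=1/m\le C\Lambda$. Apply Chebyshev's inequality to the first term and Markov's to the other two.

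(b) The uniform Berry--Esseen bound of \citet{CS} states that
\[
\sup_x|P(\sqrt m\,\bar\xi\le x)-\Phi(x)|\le4.1\,E[\xi^2\min(1,|\xi|/\sqrt m)].
\]
The right side is at most $C\Lambda$. When $|V-1|\le\epsilon\le1/2$, the event in (b) lies between the events $\{\sqrt m\,\bar\xi\le x\pm\epsilon|x|-\mu\}$. The distance is thus at most $C(\Lambda+\Lambda/\epsilon^2+\epsilon)+|\mu|$. Take $\epsilon=\Lambda^{1/3}/2$.

(c) The function $\chi(x)=x^2\min(1,|x|/\sqrt n)$ increases with $|x|$, and $\chi(sx)\le s^3\chi(x)$ for $s\ge1$. Use $|\xi|\le s\max_k|\zeta_k|$ with $s=\sum_k|c_k|\ge1$.
\end{proof}

\subsection{Asymptotic analysis of the selector}

Choose $\epsilon_n\to0$ such that the maximum in B2, taken over $j\le k_n+1$, is at most $\epsilon_n$ with probability tending to one. For $M\ge1$, let $E_M$ be the event that this bound holds and that, for all $j\le j_n-M$,
\[
\sqrt n\,|(P_{2,n}-P_0)\phi_j|\le(j_n-j)\sigma_j,\qquad\hat\sigma_j\le(j_n-j)\sigma_j.
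\]
Given $S_1$, both left sides have second moment at most $\sigma_{j,n}^2/p$. Therefore
\begin{equation}\label{good}
P(E_M^c)\le C\sum_{D\ge M}D^{-2}+o(1)\le C/M+o(1).
\end{equation}

\begin{proof}[Proof of lemma \ref{selector}]
Fix $\theta\in(\limsup|q_j|,1)$ and take $n$ large. Let $m_n\le i<j_n-M$ and $D=j_n-i$. By \eqref{balance},
\[
|d_i|\ge(1-\theta)|b_i|\ge c\theta^{-D}e_n.
\]
On $E_M$ we have $|\hat d_i-d_i|\le C\epsilon_n(|b_i|+e_n)+CDe_n$, so
\begin{equation}\label{relative}
|\hat d_i/d_i-1|\le C(\epsilon_n+D\theta^D).
\end{equation}
With \eqref{good}, this proves the last claim of the lemma.

For $M$ and $n$ large, \eqref{relative} gives $T_i\ge c\theta^{-D}/D\ge D$ on $E_M$, that is, $i+T_i\ge j_n$. All remaining indices are at least $j_n-M$. So $\widehat J\ge j_n-M$ on $E_M$.

For the upper bound, fix $M\ge1$ and take $i=j_n-M$. By \eqref{local}, B2 and Chebyshev's inequality, $\hat d_i=O_P(e_n)$. By lemma \ref{clt}(a), $P(\hat\sigma_{i+1}<\sigma_{i+1}/2)\le C\lambda(1-M)+o(1)$. As $\widehat J\le i+T_i+1$,
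\[
\lim_{x\to\infty}\limsup_nP(\widehat J>j_n+x)\le C\lambda(1-M).
\]
Letting $M\to\infty$ shows that $\widehat J=j_n+O_P(1)$.

Finally, $j_n-I=\log j_n+O_P(1)$. By \eqref{relative} and B4,
\[
\hat q=(1+o_P(1))\,q_I\,\frac{1-q_{I+1}}{1-q_I}=q_{j_n}+o_P(1).\qedhere
\]
\end{proof}

\subsection{Exact calibration under power laws}

\begin{proof}[Proof of corollary \ref{exact}]
With $i=\lfloor\widehat J/3\rfloor$, set
\[
\hat\beta=-\log_2\hat q,\qquad
\hat\gamma=\log_2\frac{\hat\sigma_{\widehat J+1}}{\hat\sigma_{\widehat J}},\qquad
\hat b=\frac{|\hat d_{2i}|}{1-\hat q}\Big|\frac{\hat d_{2i}}{\hat d_i}\Big|^{(\widehat J-2i)/i}.
\]
We have $d_j\sim(1-2^{-\beta})C_b\delta_j^\beta$, and the exponent in $\hat b$ tends to one. Lemmas \ref{selector} and \ref{clt}(a) thus give
\[
(\hat\beta,\ \hat\gamma,\ \hat b/|b_{\widehat J}|,\ \hat\sigma_{\widehat J}/\sigma_{\widehat J})\xrightarrow{P}(\beta,\gamma,1,1).
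\]
Let $\hat r^2=\min_{y>0}(\hat b^2y^{2\hat\beta}+\hat\sigma_{\widehat J}^2y^{-2\hat\gamma}/n)$. Both coefficients are $\asymp_Pe_n^2$, and the minimum is continuous in positive coefficients and exponents. After dividing by $e_n^2$, we obtain $\hat r/r_n^*\xrightarrow{P}1$ and $r_n^*\asymp e_n$.

Extend $\tilde\phi_t$ to real $t\ge0$ by linear interpolation. Let $s^2(t)$ and $\bar s^2(t)$ be its variances under $P_0$ and $P_{2,n}$, divided by $n_3$. Lemma \ref{clt}(a,c), applied to $\xi_j$ and to the standardized $\xi_j+2\xi_k$, shows that the empirical covariance matrix of $(\xi_j)_{|j-j_n|\le M+1}$ has error $o_P(1)$. Hence, for each $M$,
\[
\sup_{|t-j_n|\le M}|\bar s^2(t)-s^2(t)|=o_P(e_n^2).
\]
The bounds \eqref{bias} and \eqref{sd} hold at any index $j_n+O_P(1)$. Since $\gamma>0$, for large fixed $M$ we have $\bar s(j_n-M)<\tau\hat r<\bar s(j_n+M)$ with probability tending to one.

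Let $\hat t$ be a solution of $\bar s(t)=\tau\hat r$ nearest to $\widehat J$, and compute $\hat\psi_n,\hat s_n$ from $\tilde\phi_{\hat t}$ on $S_3$. Then $\hat t=j_n+O_P(1)$ and $s(\hat t)/r_n^*\xrightarrow{P}\tau$. The bias is $o_P(e_n)$ by \eqref{bias}. The standardized $\tilde\phi_{\hat t}$ is a combination of three of the $\xi_j$, with $O_P(1)$ coefficients. Lemma \ref{clt}, applied given $S_1\cup S_2$, yields both claims.
\end{proof}

\subsection{Asymptotic analysis of the undersmoothed estimator}

\begin{proof}[Proof of theorem \ref{rough}]
For $1\le k\le u_n$, with probability tending to one, $|P_0(\phi_{j_n}-\phi_{j_n+k})|\le C\sigma_{j_n+k}/\sqrt n$ and $\hat\sigma_{j_n+k}\ge\sigma_{j_n+k}/2$ hold simultaneously. This follows from \eqref{balance}, B2 and a union bound in lemma \ref{clt}(a). Chebyshev's inequality then gives, for large $x$,
\[
P(T_{j_n}>x)\le C\sum_{k\ge1}(xk)^{-2}+o(1).
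\]
Hence $\widehat J\le j_n+O_P(1)$.

For the lower bound, write $N=N_n$, which is eventually at most $u_n$. Let $D=j_n-i\ge2N+M$. Since $B_{i+N}\le B_i/2$, some $i'\in[i,i+N)$ has $|b_{i'}|=B_i$, and $|b_{i'}-b_{i+N}|\ge B_i/2$. So for some $1\le k\le N$,
\[
|b_i-b_{i+k}|\ge B_i/4\ge e_n/(4C_0).
\]
We have $j_n-i-k\ge\max(M,D/2)$. By \eqref{growth}, $\sigma_i$ and $\sigma_{i+k}$ are at most $Ca^{-D/2}\sigma_{j_n}$. Thus, on $E_M$,
\[
|P_{2,n}(\phi_i-\phi_{i+k})|\ge B_i/4-C\epsilon_n(B_i+e_n)-CDa^{-D/2}e_n\ge ce_n
\]
for $M$ and $n$ large. Also $k\hat\sigma_{i+k}\le CD^2a^{-D/2}\sigma_{j_n}$. It follows that $T_i\ge ca^{D/2}/D^2\ge D$. Hence $\widehat J\ge j_n-2N_n-M$ on $E_M$.

The estimator averages $\phi_j$ with $j=\widehat J+u_n+1$. We have shown that $j-j_n\xrightarrow{P}\infty$ and $j\le j_n+u_n+O_P(1)$. Therefore $\sqrt nB_j/\sigma_j\le\sigma_{j_n}/\sigma_j\xrightarrow{P}0$. By assumption, it follows that $\sqrt nR_j/\sigma_j\xrightarrow{P}0$, $\sigma_{j,n}/\sigma_j\xrightarrow{P}1$ and $\Lambda_j\xrightarrow{P}0$. Lemma \ref{clt} gives the normal limit, and $\hat s_n\asymp_P\sigma_j/\sqrt n=O_P(\sigma_{j_n+u_n}/\sqrt n)$.
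\end{proof}

\subsection{Characterization of the attainable rates}

Put $v_n=n^{-1/(2\beta+1)}$, $\rho_n=v_n^\beta$ and $G_n=G(\log n)$, so that $n\rho_n^2v_n=1$. The bias is $b(\delta)=\int K(y)F_z(\delta y)\,dy$. On $\mathcal F_{\rm pow}$ and $\mathcal F_{\rm osc}$, $b_j\asymp\delta_j^\beta$ and $r_n\asymp\rho_n$.

\begin{proof}[Proof of theorem \ref{sharp}, sufficiency]
We use section \ref{density}. On $\mathcal F_{\rm pow}$, $q_j\to2^{-\beta}$ and theorem \ref{main}(a) applies. On $\mathcal F_{\rm osc}$, $N_n$ is bounded, and theorem \ref{rough} applies with $u_n=\lfloor\min(\log_2\ell_n,\sqrt{\log n})\rfloor$.

For $\mathcal F_G$, note that $G(t+s)\le G(t)+s$ for $s\ge0$, and $G(st)\le sG(t)$ for $s\ge1$. Given $\epsilon>0$, for small $\delta$ and $|y|\le1$,
\[
|z(\delta y)|\,G(t(\delta y))\le\epsilon G(t(\delta))+\epsilon\log(1/|y|).
\]
Hence $\log b_j=-\beta j\log2+o(G(j))$. The same expansion holds for $B_j$, because $G(k)\le G(j)+k-j$ for $k\ge j$. Taking $\delta_j\asymp v_n$ in \eqref{oracle} gives
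\begin{equation}\label{rG}
r_n\le\rho_ne^{o(G_n)}.
\end{equation}
For $i\le j_n=O(\log n)$ and all $N$,
\[
\log(B_{i+N}/B_i)\le-(\beta\log2-\epsilon)N+C\epsilon G_n+C_\epsilon.
\]
So $N_n=o(G_n)$. Take $u_n=\lceil\eta G_n\rceil$, with $\eta>0$ so small that $2^{u_n/2}=O(\ell_n)$ and $2^{u_n/2}r_n\to0$. Theorem \ref{rough} applies.
\end{proof}

\begin{proof}[Proof of theorem \ref{sharp}, necessity]
Identify each class with its set of functions $z$. Use the uniform metric on $\mathcal F_{\rm pow}$ and $\mathcal F_G$, and the $L_1$ metric on $\mathcal F_{\rm osc}$. These spaces are complete. By dominated convergence, $f_z(0)$ is continuous in $z$, and so is the law $P_z$ of the sample, in total variation.

Suppose $Z_n\xrightarrow{d}\mathcal N(0,1)$ at every $z$. The functions $\nu_n(z)=E_z\tanh Z_n$ are continuous and tend to zero pointwise. For $\epsilon>0$, the closed sets $\{z:\sup_{n\ge N}|\nu_n(z)|\le\epsilon\}$, $N\ge1$, cover the space. By Baire's theorem, every nonempty open set contains a nonempty open set $\mathcal V$ such that $\sup_{\mathcal V}|\nu_n|\le\epsilon$ for all large $n$.

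\emph{The perturbation.} Fix a continuous $\varphi$ supported on $[-1,1]$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[-1/4,1/4]$. For $h>0$ and $0<v\le1$, define $\tilde z$ by $F_{\tilde z}=F_z+h\{1-\varphi(\cdot/v)\}$ and $\tilde z(0)=z(0)$. It is continuous if $z$ is, and
\begin{equation}\label{distance}
0\le\tilde z(x)-z(x)\le1\{|x|\ge v/4\}\,\frac{\log\{1+2h/F_z(x)\}}{G(t(x))}.
\end{equation}
We have $f_{\tilde z}=f_z-h\varphi(\cdot/v)$, so the target decreases by $h$. If $\tilde z$ is in the class, the Kullback--Leibler divergence per observation is at most $\int(f_{\tilde z}-f_z)^2/f_z\le8h^2v$. By Pinsker's inequality, $P_{\tilde z}$ and $P_z$ are within $2h\sqrt{nv}$ in total variation. Consequently,
\[
\nu_n(\tilde z)-\nu_n(z)\ge E_z\{\tanh(Z_n+h/\hat s_n)-\tanh Z_n\}-4h\sqrt{nv}.
\]
For large $n$, $P_z(|Z_n|>2)\le1/4$. Put $c_1=\tanh'(3)/4$. We conclude that, for a fixed $z\in\mathcal V$ and large $n$,
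\begin{equation}\label{key}
\tilde z\in\mathcal V,\ \ P_z(\hat s_n\le s)\ge\tfrac12
\quad\Longrightarrow\quad
c_1\min(1,h/s)\le2\epsilon+4h\sqrt{nv}.
\end{equation}

\emph{Part (i).} If $\ell_n$ is attainable and $\liminf\ell_n=0$, then $\hat s_n=o_P(\rho_n)$ along a subsequence. Take $\epsilon=c_1/8$ and $z\in\mathcal V$ with $\|z\|_\infty<\omega$; such $z$ are dense. Let $h=s=\eta\rho_n$ and $v=v_n$. By \eqref{distance}, $\|\tilde z-z\|_\infty\le C\eta$, so $\tilde z\in\mathcal V$ for small $\eta$. Then \eqref{key} gives $c_1\le c_1/4+4\eta$, which is false for small $\eta$.

\emph{Part (ii).} Suppose $\ell_n$ is attainable and bounded along a subsequence, to which we restrict $n$. The sets
\[
\{z:P_z(\hat s_n\le k\rho_n)\ge1/2\text{ for all }n\ge k\},\qquad k\ge1,
\]
are closed and cover $\mathcal F_{\rm osc}$. By Baire's theorem, the set with some index $k$ contains a nonempty open set $\mathcal U$.

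Take $s=k\rho_n$, $h=\eta\rho_n$ and $v=C_1\eta^{1/\beta}v_n$. Choose $C_1$, depending only on $\beta$ and $\omega$, so that $2h/F_z(x)\le\omega$ for all $z$ and all $|x|\ge v/4$. Since $h\sqrt{nv}=C_1^{1/2}\eta^{1+1/(2\beta)}$, we can fix $\eta\le1$ with $4h\sqrt{nv}\le c_1\eta/(2k)$. Now choose $\mathcal V\subset\mathcal U$ for $\epsilon=c_1\eta/(8k)$.

By density in $L_1$, some $z\in\mathcal V$ vanishes near zero and has $\|z\|_\infty<\omega$. By \eqref{distance}, $0\le\tilde z\le\omega$ on that neighborhood, and $\tilde z\to z$ uniformly outside every neighborhood of zero. So $\tilde z\in\mathcal V$ for large $n$. Then \eqref{key} gives $c_1\eta/k\le3c_1\eta/(4k)$, a contradiction.

\emph{Part (iii).} Suppose $\ell_n$ is attainable and $\liminf(\log\ell_n)/G_n\le0$. Choose $\epsilon$ and $z$ as in part (i). For small $\eta\in(0,1]$, let
\[
h=s=\rho_ne^{\eta G_n},\qquad v=v_ne^{-3\eta G_n}.
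\]
Then $h\sqrt{nv}\to0$, and by \eqref{rG}, $\hat s_n=o_P(h)$ along a subsequence. We bound \eqref{distance} in two regions.

For $|x|\ge v_n^{1/2}$, we have $h/F_z(x)\le Cv_n^{\beta/4}n^\eta$, which tends to zero for small $\eta$. For $v/4\le|x|\le v_n^{1/2}$, we have $z(x)=o(1)$ uniformly, and $G(t(x))\asymp G_n$ with constants depending only on $\beta$. In this region,
\[
h/F_z(x)\le\exp\{(1+3\beta)\eta G_n+o(G_n)\}.
\]
Thus $\|\tilde z-z\|_\infty\le C\eta+o(1)$, and $\tilde z\in\mathcal V$ for small $\eta$ and large $n$. Now \eqref{key} gives $c_1\le c_1/4+o(1)$, a contradiction.

\emph{General intervals.} Let $\mathcal C_n$ be the intervals, and fix $\alpha'\in(\alpha,1/2)$. The sets
\[
\{z:P_z(f_z(0)\in\mathcal C_n)\ge1-\alpha'\text{ for all }n\ge N\}
\]
cover the class. They are closed, by continuity of $P_z$ and Fatou's lemma. So one of them contains a nonempty open set $\mathcal V$. If $z,\tilde z\in\mathcal V$ and $n$ is large, then $\mathcal C_n$ contains both targets with $P_z$-probability at least $1-2\alpha'-2h\sqrt{nv}$. On that event its length is at least $h$. With the perturbations of parts (i) and (iii) and $\eta$ small, this probability stays away from zero, while $\ell_nr_n=o(h)$ along a subsequence. This contradicts the assumed length.
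\end{proof}

\end{document}
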